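\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{\it Remark}
\newcommand{\qed}{\hfill $\square$\par\medskip}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the identifiability of sine-skewed circular distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter can be estimated consistently only if the distribution of the data determines it. Miyata, Shiohama and Abe proved that sine-skewed circular distributions have this property under three conditions on the cosine moments of the base density. Their proof compares three transforms of the distribution and takes limits along a subsequence obtained by simultaneous Diophantine approximation. We prove the same theorem in a few lines from one identity between complex moments, using only the triangle inequality and the pigeonhole principle. The proof also works under a weaker hypothesis, whose rate we show to be optimal. The known applications to circular and cylindrical models are recovered as well.
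\end{abstract}

\section{Introduction}\label{sec:intro}
A parametric family is identifiable when distinct parameter values give distinct distributions. For skewed models on the circle this is a delicate matter, because a change of skewness might be offset by a rotation.

A standard way to skew a symmetric circular density is to multiply it by a sine perturbation; see \cite{UJ09} and \cite{AP11}. Sine-skewed distributions are also the angular marginals of the cylindrical models of \cite{AL17} and \cite{ISA19}. A different asymmetric model, based on the M\"obius transformation, is due to \cite{WS12}.

\cite{Te63} studied the identifiability of finite mixtures through limits of ratios of transforms, and \cite{HMS04} used this method on the circle. \cite{MSA19}, hereafter MSA, adapted it to asymmetric models. They state two theorems. Their Theorem~1, which they call the main theorem, is an abstract criterion that follows at once from the definition of identifiability. The substantial result is their Theorem~2, on general sine-skewed families, and it is this theorem whose proof we simplify. Later work treats extended sine-skewed models with von Mises or wrapped Cauchy base \citep{MSA24} and the singularity of the Fisher information \citep{SLL26}. We know of no other proof of the general theorem.

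The difficult step is to recover the skewness $\lambda$ while the location $\mu$ is still unknown. MSA do so from the ratio of the $p$th sine moments of two members of the family. This ratio oscillates with both $p\mu_1$ and $p\mu_2$. They therefore derive a lemma from the simultaneous approximation theorem \citep{Sc80}, which supplies integers $p_n\to\infty$ along which both angles tend to zero modulo $2\pi$. They then compute the limit of the ratio, treating $\lambda_2=0$ separately.

In this paper we subtract complex moments instead of dividing real ones. If two members of the family with the same base density coincide, then
\begin{equation}
\ii(\lambda_1-\lambda_2)=(z^p-1)\left(\frac{a_p}{b_p}+\ii\lambda_2\right)\qquad(p=1,2,\dots),\label{key}
\end{equation}
where $z=e^{\ii(\mu_2-\mu_1)}$ and $a_p/b_p$ is a real sequence that is bounded by hypothesis. The left side does not depend on $p$, and the right side can be made arbitrarily small, so $\lambda_1=\lambda_2$. The same identity at $p=1$ gives $\mu_1=\mu_2$. No abstract criterion, simultaneous approximation, subsequence or case distinction is needed.

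We keep from MSA the order in which the parameters are recovered, the use of moduli of moments for the base density, and the use of the first moment for the location. That some power of $z$ is close to $1$ is Dirichlet's pigeonhole observation for a single angle, which takes one sentence to prove. Equating complex Fourier coefficients is a common device in identifiability problems; see, for example, \cite{LP22}. Our contribution is the reduction of the theorem to \eqref{key}, together with the sharp condition that this identity suggests.

Section~\ref{sec:main} states the results, for circular models in Section~\ref{sec:circ} and for cylindrical models in Section~\ref{sec:cyl}. Section~\ref{sec:concl} contains closing remarks. The proofs are in Appendix~\ref{app:proofs}, and the moments of the examples are computed in Appendix~\ref{app:moments}.

\section{Main results}\label{sec:main}
Let $\{F(\cdot|\gamma)\mid\gamma\in\Gamma\}$ be a family of distributions. It is \emph{identifiable} if $F(\cdot|\gamma_1)=F(\cdot|\gamma_2)$ implies $\gamma_1=\gamma_2$. A \emph{transform} is a complex-valued function $\phi(p|\gamma)$ that depends on $\gamma$ only through $F(\cdot|\gamma)$. Our two theorems are numbered as in MSA.

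\begin{theorem}\label{thm:criterion}
Suppose that for each pair $\gamma_1\ne\gamma_2$ there are a transform $\phi$ and a sequence $\{p_n\}$ along which $\phi(p_n|\gamma_2)/\phi(p_n|\gamma_1)$ is defined and has a limit other than $1$. Then the family is identifiable.
\end{theorem}

MSA also ask that $\{p_n\}$ converge and lie in a set independent of the parameters, but these requirements play no role. We record the criterion for completeness. We claim no simplification of its proof and do not use it below.

\subsection{Application to circular distributions}\label{sec:circ}
For each $\psi$ in a set $\Psi$, let $f_0(\theta|\psi)$ be an even, $2\pi$-periodic probability density. The sine-skewed family consists of the densities
\begin{equation}
f(\theta|\gamma)=f_0(\theta-\mu|\psi)\{1+\lambda\sin(\theta-\mu)\},\label{ss}
\end{equation}
where $\gamma=(\mu,\psi,\lambda)\in[0,2\pi)\times\Psi\times[-1,1]$. Put
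\[
a_p(\psi)=\int_{-\pi}^{\pi}\cos(p\theta)f_0(\theta|\psi)\,d\theta,\qquad
b_p(\psi)=\frac{a_{p-1}(\psi)-a_{p+1}(\psi)}{2}.
\]
The even part of $e^{\ii p\theta}(1+\lambda\sin\theta)$ is $\cos p\theta+\ii\lambda\{\cos(p-1)\theta-\cos(p+1)\theta\}/2$. Integrating against $f_0$ gives the moment formula of \cite{AP11} in complex form:
\begin{equation}
\phi_p(\gamma):=E_\gamma\bigl[e^{\ii p\Theta}\bigr]=e^{\ii p\mu}\{a_p(\psi)+\ii\lambda b_p(\psi)\}.\label{moment}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that the following conditions hold.
\begin{itemize}
\item[(i)] $a_1(\psi)\ne0$ for every $\psi\in\Psi$.
\item[(ii)] $\inf_{p\ge1}|b_p(\psi)/a_p(\psi)|>0$ for every $\psi\in\Psi$.
\item[(iii)] There is $c\ge0$ such that $b_p(\psi)/a_p(\psi)=O(p^c)$ for every $\psi\in\Psi$ and, whenever $\psi_1\ne\psi_2$, the ratio $R_p=a_p(\psi_1)/a_p(\psi_2)$ satisfies
\[
p^cR_p\to0\qquad\text{or}\qquad p^{-c}R_p\to\infty\qquad(p\to\infty).
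\]
\end{itemize}
Then the family \eqref{ss} is identifiable.
\end{theorem}

These are exactly the conditions of MSA, who write $\alpha_{0,p}$ for $a_p$. Condition (ii) says that $b_p\ne0$ for all $p\ge1$ and that $a_p/b_p$ is bounded. If one allows $a_p=0$ in (ii), reading the quotient as infinite, the proof is unchanged, since (iii) ensures that $a_p\ne0$ for large $p$.

The proof needs less than boundedness, and the next result gives the exact rate.

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main} remains true if (ii) is replaced by
\begin{itemize}
\item[(ii$'$)] for every $\psi\in\Psi$, $b_p(\psi)\ne0$ for all $p\ge1$ and $a_p(\psi)/b_p(\psi)=o(p)$.
\end{itemize}
It becomes false if $o(p)$ is replaced by $O(p)$, even for a single positive continuous base density.
\end{proposition}

\begin{remark}\upshape
A wrapped symmetric stable density of index $\alpha\in(0,1)$ has $a_p=\exp(-\sigma p^\alpha)$ with $\sigma>0$. Here $b_p>0$ and $b_p/a_p\sim\sigma\alpha p^{\alpha-1}$, so (ii) fails. However, (i), (ii$'$) and (iii) hold with $\psi=(\sigma,\alpha)$ and $c=0$. The corresponding sine-skewed family is therefore identifiable.
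\end{remark}

We turn to the three circular models considered by MSA. The sine-skewed wrapped Cauchy (SSWC) and sine-skewed von Mises (SSvM) families have the base densities
\[
\frac{1-\rho^2}{2\pi(1+\rho^2-2\rho\cos\theta)}\quad(0<\rho<1),\qquad
\frac{e^{\kappa\cos\theta}}{2\pi I_0(\kappa)}\quad(\kappa>0),
\]
where $I_p$ denotes the modified Bessel function of the first kind. The M\"obius transformed cardioid distribution of \cite{WS12} is the law of the angle $\Theta$ given by
\begin{equation}
e^{\ii\Theta}=e^{\ii\mu}\,\frac{e^{\ii T}+\rho}{1+\rho e^{\ii T}},\label{ws}
\end{equation}
where $T$ has density $\{1+2\bar\rho\cos(t-\xi)\}/(2\pi)$. Its parameters are $\mu,\xi\in[0,2\pi)$, $0<\rho<1$ and $0<\bar\rho\le1/2$.

\begin{proposition}[MSA]\label{prop:circ}
The SSWC, SSvM and M\"obius transformed cardioid families are identifiable.
\end{proposition}

MSA use their approximation lemma a second time for the last family. We use the quotient of two consecutive complex moments instead.

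\subsection{Application to cylindrical distributions}\label{sec:cyl}
Let $\mu\in[0,2\pi)$, $\lambda\in[-1,1]$, $0<k<1$ and $C(\theta)=1-k\cos(\theta-\mu)$. The models of \cite{AL17} and \cite{ISA19} have densities of the form
\begin{equation}
f(\theta,x)=\frac{\sqrt{1-k^2}\,\{1+\lambda\sin(\theta-\mu)\}}{2\pi C(\theta)}
\left\{-\frac{\partial}{\partial x}S(x|\theta)\right\},\qquad x>0.\label{cyl}
\end{equation}
Their conditional survival functions are, respectively,
\[
S(x|\theta)=\exp\{-(\beta x)^\alpha C(\theta)\},\qquad
S(x|\theta)=\left\{1+\frac{\tau}{\delta}\Bigl(\frac{x}{\sigma}\Bigr)^{1/\delta}C(\theta)\right\}^{-\delta/\tau},
\]
with $\alpha,\beta,\delta,\sigma,\tau>0$. In the first model $k$ is usually written as $\tanh\kappa$.

\begin{proposition}[MSA]\label{prop:cyl}
Both cylindrical families \eqref{cyl} are identifiable.
\end{proposition}

\section{Concluding Remarks}\label{sec:concl}
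Once the base density has been recovered, identity \eqref{key} determines both skewness and location. The argument uses the sine function only through \eqref{moment}. It therefore applies unchanged to a skewing factor $1+\lambda w(\theta-\mu)$, where $w$ is any odd, measurable, $2\pi$-periodic function with $|w|\le1$, provided that $b_p$ is defined as $\int_{-\pi}^{\pi}\sin(p\theta)w(\theta)f_0(\theta|\psi)\,d\theta$.

The counterexample in Proposition~\ref{prop:sharp} satisfies (i) and (iii), and it satisfies (ii) on every finite range of $p$. Any proof of Theorem~\ref{thm:main} must therefore use (ii) at arbitrarily high orders, as the pigeonhole step does. We have not considered finite mixtures, where several differences of locations occur at once.

\begin{thebibliography}{99}
\bibitem[Abe and Ley(2017)]{AL17}
Abe T, Ley C (2017) A tractable, parsimonious and flexible model for cylindrical data, with applications. Econometrics and Statistics 4:91--104

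\bibitem[Abe and Pewsey(2011)]{AP11}
Abe T, Pewsey A (2011) Sine-skewed circular distributions. Statistical Papers 52:683--707

\bibitem[Holzmann et~al.(2004)]{HMS04}
Holzmann H, Munk A, Stratmann B (2004) Identifiability of finite mixtures, with applications to circular distributions. Sankhy\=a 66:440--449

\bibitem[Imoto et~al.(2019)]{ISA19}
Imoto T, Shimizu K, Abe T (2019) A cylindrical distribution with heavy-tailed linear part. Japanese Journal of Statistics and Data Science 2:129--154

\bibitem[Lacour and Pham Ngoc(2022)]{LP22}
Lacour C, Pham Ngoc TM (2022) Semiparametric inference for mixtures of circular data. Electronic Journal of Statistics 16:3482--3522

\bibitem[Marmi(2006)]{Ma06}
Marmi S (2006) From small divisors to Brjuno functions. RIMS K\^oky\^uroku 1493:1--47

\bibitem[Miyata et~al.(2019)]{MSA19}
Miyata Y, Shiohama T, Abe T (2019) Identifiability of asymmetric circular and cylindrical distributions. arXiv:1908.09114

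\bibitem[Miyata et~al.(2024)]{MSA24}
Miyata Y, Shiohama T, Abe T (2024) An extension of sine-skewed circular distributions. arXiv:2402.09788

\bibitem[Schmidt(1980)]{Sc80}
Schmidt WM (1980) Diophantine Approximation. Lecture Notes in Mathematics 785, Springer

\bibitem[Schutte et~al.(2026)]{SLL26}
Schutte E, Loizidou S, Laheurte V (2026) On the singularity of the Fisher information matrix in the sine-skewed family on the $d$-dimensional torus. arXiv:2603.04369

\bibitem[Teicher(1963)]{Te63}
Teicher H (1963) Identifiability of finite mixtures. Annals of Mathematical Statistics 34:1265--1269

\bibitem[Umbach and Jammalamadaka(2009)]{UJ09}
Umbach D, Jammalamadaka SR (2009) Building asymmetry into circular distributions. Statistics and Probability Letters 79:659--663

\bibitem[Wang and Shimizu(2012)]{WS12}
Wang MZ, Shimizu K (2012) On applying M\"obius transformation to cardioid random variables. Statistical Methodology 9:604--614
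\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\noindent{\sc Proof of Theorem \ref{thm:criterion}.}
If $\gamma_1\ne\gamma_2$, one of the ratios differs from $1$, so the two distributions differ. \qed

\noindent{\sc Proof of Theorem \ref{thm:main}.}
Let $\gamma_1$ and $\gamma_2$ give the same distribution, and put $z=e^{\ii(\mu_2-\mu_1)}$. By \eqref{moment},
\begin{equation}
a_p(\psi_1)+\ii\lambda_1b_p(\psi_1)=z^p\{a_p(\psi_2)+\ii\lambda_2b_p(\psi_2)\}\qquad(p\ge1).\label{equal}
\end{equation}
Taking moduli gives $|a_p(\psi_1)|\le|a_p(\psi_2)|+|b_p(\psi_2)|$. Hence $R_p=O(p^c)$ by the first part of (iii), and by symmetry $1/R_p=O(p^c)$. These bounds exclude both limits in (iii), so $\psi_1=\psi_2$.

Now divide \eqref{equal} by $b_p$ and subtract $a_p/b_p+\ii\lambda_2$ from both sides:
\begin{equation}
\ii(\lambda_1-\lambda_2)=(z^p-1)\left(\frac{a_p}{b_p}+\ii\lambda_2\right).\tag{\ref{key}}
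\end{equation}
For every $N\ge1$, two of the points $1,z,\dots,z^N$ on the unit circle lie within $2\pi/N$ of each other, so their quotient satisfies $|z^p-1|\le2\pi/N$ with $1\le p\le N$. The last factor in \eqref{key} is bounded by (ii), so $\lambda_1=\lambda_2$. At $p=1$ that factor is non-zero by (i), so $z=1$, that is, $\mu_1=\mu_2$. \qed

The remaining proofs concern only the supplementary propositions.

\medskip
\noindent{\sc Proof of Proposition \ref{prop:sharp}.}
Under (ii$'$), the same choice of $p$ gives
\[
|\lambda_1-\lambda_2|\le\frac{2\pi}{N}\Bigl(1+\max_{1\le p\le N}|a_p/b_p|\Bigr)\to0\qquad(N\to\infty),
\]
and the rest of the preceding proof is unchanged.

For the second assertion we construct a sine-skewed density with $\lambda\ne0$ that is symmetric about $m=\pi(\sqrt2-1)$. We use the classical method of Fourier series with small divisors; see \cite{Ma06} for a survey. If $j\ge1$ and $n$ is the integer nearest to $j\sqrt2$, then $|j\sqrt2-n|=|2j^2-n^2|/(j\sqrt2+n)\ge1/(4j)$. Therefore
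\begin{equation}
|\sin jm|\ge\frac1{2j},\qquad|\cos jm|\ge\frac{|\sin2jm|}{2}\ge\frac1{8j}.\label{small}
\end{equation}

Let $-1<t<1$ and $\lambda=2t/(1+t^2)$, so that $1+\lambda\sin\theta=|1-\ii te^{\ii\theta}|^2/(1+t^2)$. By the logarithmic series, the odd part of $\log(1+\lambda\sin\theta)$ is $\sum_{j\ge1}c_jt^j\sin j\theta$, where $c_j=(2/j)\sin(j\pi/2)$. Define
\[
g(\theta)=A\exp\Bigl\{\sum_{j\ge1}c_jt^j\,\frac{\cos j(\theta-m)}{\sin jm}\Bigr\},\qquad
f_0(\theta)=\frac{g(\theta)}{1+\lambda\sin\theta},
\]
where $A>0$ makes $g$ a density. By \eqref{small}, the series converges uniformly for real $\theta$ and for $t$ in compact subsets of the open complex unit disc. Its odd part in $\theta$ is also $\sum_jc_jt^j\sin j\theta$. Thus $f_0$ is even, positive and continuous, and $\int f_0=\int g=1$. Since $g(\theta)=g(2m-\theta)$,
\begin{equation}
f_0(\theta)(1+\lambda\sin\theta)=f_0(\theta-2m)\{1-\lambda\sin(\theta-2m)\}.\label{nonid}
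\end{equation}
The same symmetry makes $e^{-\ii pm}(a_p+\ii\lambda b_p)$ real, so
\begin{equation}
a_p=\lambda\cot(pm)\,b_p=\frac{\lambda}{2}\cot(pm)(a_{p-1}-a_{p+1})\qquad(p\ge1).\label{rec}
\end{equation}

It remains to choose $t$ so that no $a_p$ vanishes. Let $t\to0$. Starting from $|a_p|\le1$, induction on $n$ in \eqref{rec} shows that $a_p=O(t^n)$ for each fixed $p\ge n$. Since $a_0=1$ and $\lambda/2\sim t$, induction on $p$ then gives
\[
a_p/t^p\to\prod_{j=1}^p\cot(jm)\ne0 .
\]
Each $a_p$ is thus a real-analytic function of $t\in(-1,1)$ that is not identically zero, and so has at most countably many zeros. Fix $t\ne0$ outside all these zero sets. By \eqref{small} and \eqref{rec}, we have $b_p\ne0$, $|a_p/b_p|\le2p$ and $|b_p/a_p|\le8p/|\lambda|$. For the single base density $f_0$, conditions (i) and (iii) therefore hold with $c=1$, and $a_p/b_p=O(p)$. Yet the family is not identifiable, by \eqref{nonid}. \qed

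\noindent{\sc Proof of Proposition \ref{prop:circ}.}
We use the moments in Appendix~\ref{app:moments}, and check the first two families as MSA do. In both, every $a_p$ is positive. For the SSWC family, $b_p/a_p=(\rho^{-1}-\rho)/2$ and $R_p=(\rho_1/\rho_2)^p$, so Theorem~\ref{thm:main} applies with $c=0$. For the SSvM family, $b_p/a_p=p/\kappa$ and $R_p$ lies between two positive constant multiples of $(\kappa_1/\kappa_2)^p$, so it applies with $c=1$.

For the family \eqref{ws}, we have $\phi_p=v^p(1+pu)$ with $v=\rho e^{\ii\mu}$ and $u=(\rho^{-1}-\rho)\bar\rho e^{\ii\xi}\ne0$. The distribution determines $v=\lim_{p\to\infty}\phi_{p+1}/\phi_p$ and $u=\phi_1/v-1$, and hence all four parameters. \qed

\noindent{\sc Proof of Proposition \ref{prop:cyl}.}
Following MSA, we treat the marginal first. The first factor in \eqref{cyl} is the SSWC density with $k=2\rho/(1+\rho^2)$, so it determines $\mu$, $k$ and $\lambda$ by Proposition~\ref{prop:circ}. The joint density is continuous for $x>0$ and the marginal is positive at $\mu$, so the distribution also determines $S(x):=S(x|\mu)$.

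In the first model, $-\log S(x)=(1-k)(\beta x)^\alpha$ determines $\alpha$ and $\beta$. In the second, $1-S(x)\sim(1-k)(x/\sigma)^{1/\delta}$ as $x\to0$ determines $\delta$ and $\sigma$, and $\log S(x)/\log x\to-1/\tau$ as $x\to\infty$ determines $\tau$. \qed

\section{Derivation of the $p$th moments of the examples}\label{app:moments}
The formulas below are known; see \cite{AP11} and \cite{WS12}.

The wrapped Cauchy density equals $(1+2\sum_{p\ge1}\rho^p\cos p\theta)/(2\pi)$, so $a_p=\rho^p$.

The von Mises density satisfies $f_0'(\theta)=-\kappa\sin\theta\,f_0(\theta)$. Integration by parts gives
\[
b_p=\int_{-\pi}^{\pi}\sin(p\theta)\sin\theta\,f_0(\theta)\,d\theta=\frac{p}{\kappa}\,a_p .
\]
Moreover $a_p=I_p(\kappa)/I_0(\kappa)$, and the series $I_p(\kappa)=\sum_{r\ge0}(\kappa/2)^{p+2r}/\{r!\,(p+r)!\}$ shows that $1\le p!\,(2/\kappa)^pI_p(\kappa)\le e^{\kappa^2/4}$.

The cardioid variable in \eqref{ws} has $E[e^{\ii T}]=\bar\rho e^{\ii\xi}$ and $E[e^{\ii jT}]=0$ for $j\ge2$. For $p\ge1$, the power series
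\[
\Bigl(\frac{\zeta+\rho}{1+\rho\zeta}\Bigr)^p=\rho^p+p\rho^{p-1}(1-\rho^2)\zeta+\cdots
\]
converges uniformly on $|\zeta|\le1$. Setting $\zeta=e^{\ii T}$ and taking expectations yields
\[
E\bigl[e^{\ii p\Theta}\bigr]=(\rho e^{\ii\mu})^p\bigl\{1+p(\rho^{-1}-\rho)\bar\rho e^{\ii\xi}\bigr\}.
\]

\end{document}
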